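# The Cost of a Few Drifting Agents in Decentralized Online Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online non-convex optimization (D-ONO) with smooth bounded losses on $\mathbb R^d$, where each of $n$ agents has its own budget of function variation. The known regret bounds charge the whole network for the fastest-changing agent of each round. We determine how far this can be improved.

For every profile of budgets, with exact or stochastic gradients, we give the minimax individual local regret up to constants. The result allows an additional budget on gradient variation and holds against all randomized algorithms. It requires high dimension, and a network containing two groups of $n/4$ agents that are a constant fraction of the diameter $D$ apart, such as a ring lattice.

On these networks, with exact gradients, two consequences are notable. First, a single agent drifting at a small fixed rate $\nu$ causes long-run regret of order $D\nu/n^2$ per round if $d=o(\log T)$, but $D\nu/n$ if $d$ is a large enough multiple of $\log T$. Second, in high dimension, infrequent independent zero-mean changes are as costly as coordinated ones. The lower bounds use a static landscape in which a weak drift repeatedly unlocks new hard problems.

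## 1 Introduction

In D-ONO, $n$ agents on a graph receive changing local losses $f_{j,t}$. Each agent tries to play nearly stationary points of $f_t=\frac1n\sum_jf_{j,t}$. Anonymous (2026) proposed the algorithm ADGT and bounded its individual local regret by
$$\tilde O\Big(\rho^{-1/2}(1+V_T)+\sigma\sqrt{(1+V_T)T/n}\Big),\qquad V_T=\sum_t\max_j\|f_{j,t}-f_{j,t-1}\|_\infty,$$
where $\rho$ is the spectral gap and $\sigma^2$ is the gradient variance. They gave matching lower bounds for linear-span algorithms and asked how the condition on each local loss could be relaxed.

Their hard instances change at least half of the agents at once. Suppose instead that only one agent drifts, with variation $V$. It can move the global gradient by only $O(1/n)$, and regret is quadratic in the gradient. Their delay argument then gives at most $DV/n^2$, a factor $n^2$ below the upper bound.

In high dimension neither bound is tight. The agents that never change can make it expensive to respond to the one that does. Our contributions follow, and Table 1 lists special cases.

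- **Every budget profile.** We bound the minimax regret above and below by one explicit expression (Theorems 4.1 and 5.1). The bounds match in high dimension on *wide* graphs, defined in Section 2.1.
- **A dimension threshold.** With exact gradients on wide graphs, suppose a fraction $\mu$ of the agents drifts at a small fixed rate. The long-run regret is proportional to $\mu^2$ for $d=o(\log T)$, and to $\mu$ for $d$ a large multiple of $\log T$ (Theorem 5.4).
- **No speedup from independent drift.** With exact gradients in high dimension on wide graphs, $N$ independent redraws of the local losses cost $\Theta(DN)$ when $T\ge nDN$ (Theorem 5.5).

**Table 1.** Exact gradients on the ring lattices of Anonymous (2026), where $D\asymp\rho^{-1/2}$. Smoothness and loss bounds equal 1, and $T\ge D$. The dimension is unrestricted except in row 2.

| Drift | Bound for ADGT | Minimax regret |
|---|---|---|
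| One agent, variation $V$ | $\tilde O(D(1+V))$ | $\Theta(D+\min\{DV/n,\ T/n^2\})$ |
| One agent, $V=\nu T$, $d=o(\log T)$, $T\to\infty$ | $\tilde O(D\nu T)$ | $\Theta(T\min\{D\nu,1\}/n^2)$ |
| Gradient variation $Q$ | not covered | $\Theta(\min\{T,\ D+(DT)^{2/3}Q^{1/3}\})$ |
| $N$ independent redraws, $T\ge nDN$ | $\tilde O(DN)$ | $\Theta(DN)$ |

### 1.1 Related Work

**Online non-convex optimization.** Hazan et al. (2017) introduced local regret. Guan et al. (2024) analyzed its unsmoothed form for one learner under function variation, a measure used by Besbes et al. (2015). Gradient variation goes back to Chiang et al. (2012). Hallak (2026) proved sublinear bounds under a gradient-variation budget for an unsquared stationarity regret on compact domains.

**Heterogeneous drift.** Dorn et al. (2026) study client-specific drift rates and averaging windows in federated learning. Peng (2026) separates local changes from changes of the best common arm in decentralized bandits. Our concern is the effect of drift on the search for stationary points.

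**Lower-bound techniques.** We use the zero-chain idea and sign arrangement of Carmon et al. (2020), and the Bernoulli oracle of Arjevani et al. (2023). Alternating a chain between distant agents follows Scaman et al. (2017), Lu & De Sa (2021) and Yuan et al. (2022). Chains are usually hidden by random rotations, or by random partitions (Zhou et al., 2025). We use random phases to keep the losses bounded. The new ingredient is a system of gates that stores many chains in one static function and lets a small drift select among them.

### 1.2 Paper Organization

Section 2 sets up the problem and Section 3 gives the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations and Assumptions

The agents form a connected undirected graph. Put $\operatorname{del}(i,j)=\max\{1,\operatorname{dist}(i,j)\}$ and
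$$D=\max_{i,j}\operatorname{del}(i,j),\qquad \Delta=\max_{|I_0|,|I_1|\ge n/4}\ \min_{i\in I_0,\,j\in I_1}\operatorname{del}(i,j).$$
Clearly $\Delta\le D$. A family of graphs is **wide** if $\Delta=\Omega(D)$. Paths, cycles, complete graphs and ring lattices are wide. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d$ of the absolute value or Euclidean norm.

**Assumption 2.1.** Each $f_{j,t}:\mathbb R^d\to\mathbb R$ is $L$-smooth with $\|f_{j,t}\|_\infty\le M$, where $L,M>0$. The losses are fixed before play begins.

**Assumption 2.2.** Each agent makes one gradient query per round. Given the past and the query points, the answers are independent across agents and unbiased, with variance at most $\sigma^2$. The case $\sigma=0$ is the exact oracle.

**Assumption 2.3.** For budgets $V_1,\dots,V_n,Q\in[0,\infty]$,
$$\sum_{t=2}^T\|f_{j,t}-f_{j,t-1}\|_\infty\le V_j\quad(j\in[n]),\qquad \sum_{t=2}^T\|\nabla f_t-\nabla f_{t-1}\|_\infty^2\le Q.$$

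If $F$ is $L'$-smooth, a gradient step of size $1/L'$ lowers it by at least $\|\nabla F\|^2/(2L')$. Hence
$$\|\nabla F\|_\infty^2\le4L'\|F\|_\infty.\tag{1}$$

### 2.2 Individual Local Regret and Algorithm Class

Agent $i$ plays $x_{i,t}$ and has regret $\mathcal R_i(T)=\sum_{t=1}^T\|\nabla f_t(x_{i,t})\|^2$.

**Definition 2.4 (Algorithms).** The play and the query of agent $i$ in round $t$ are arbitrary measurable functions of a shared random seed and of the answers obtained by agents $j$ in rounds up to $t-\operatorname{del}(i,j)$.

This class contains the linear-span algorithms of Anonymous (2026). Algorithms know the graph and the parameters. Let $\mathcal R_d^*$ be the minimax value of $\max_i\mathbb E\mathcal R_i(T)$ over losses and oracles satisfying Assumptions 2.1–2.3, and let $\mathcal R^*=\sup_d\mathcal R_d^*$.

For $N\in[T]$ and $\delta\ge1$, define
$$S_N=\frac1n\sum_{j=1}^n\min\{V_j,MN\},\qquad E_N=\frac T{N^2}\min\Big\{\frac{LS_N^2}M,\ TQ\Big\},$$
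$$\Gamma_\delta(v)=\delta Lv+\sigma\sqrt{LvT/n},\qquad \Psi_\delta=\min\Big\{LMT,\ \min_{N\in[T]}\big[\Gamma_\delta(M+S_N)+E_N\big]\Big\}.$$
Here $S_N$ is a truncated mean of the budgets. The term $\Gamma_\delta(M+S_N)$ is the cost of tracking that much variation, and $E_N$ is the cost of ignoring the rest.

## 3 Algorithm

The upper bound in high dimension is attained by minibatch gradient descent with tree aggregation (cf. Dekel et al., 2012). It is a linear-span method. It uses a spanning tree where ADGT uses gossip.

**Algorithm 1.** Take an integer $B\ge2D$, set $x_1=0$, and divide time into blocks of $2B$ rounds. In block $z$:

1. Every agent plays $x_z$ in every round.
2. During the first $B$ rounds, every agent queries $x_z$.
3. During the last $B$ rounds, the mean $g_z$ of these $nB$ answers is computed and broadcast along a breadth-first tree.
4. Every agent sets $x_{z+1}=x_z-g_z/L$.

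## 4 Local Regret Analysis

### 4.1 Arbitrary Budgets

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for any $d$ and $N\in[T]$, Algorithm 1 with*
$$B=\max\Big\{2D,\ \big\lceil\sigma\sqrt{T/(nL(M+S_N))}\,\big\rceil\Big\}$$
*satisfies $\mathbb E\mathcal R_i(T)\le C[\Gamma_D(M+S_N)+E_N]$ for every $i$. Consequently $\mathcal R^*\le C\Psi_D$.*

With exact gradients, $B=2D$ attains the bound without knowledge of the budgets.

*Proof sketch.* We analyze the algorithm as biased gradient descent on a more slowly varying sequence. That sequence either drops the agents with $V_j>MN$ or freezes the losses on $N$ intervals. See Appendix A.1.

### 4.2 Low Dimension

The **steady-drift setting** has $\sigma=0$ and $Q=\infty$. A nonempty set $J$ of $\mu n$ agents has $V_j=\nu T$, where $0<\nu\le M$, and all other agents have $V_j=0$. We let $T\to\infty$, with every parameter except $d=d(T)$ fixed.

**Theorem 4.2.** *In the steady-drift setting with $d=o(\log T)$,*
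$$\limsup_{T\to\infty}\mathcal R_d^*/T\le C\mu^2L\min\{D\nu,M\}.$$

*Proof sketch.* The network learns the static part on a large ball in $o(T)$ rounds. The remaining part is only $\mu L$-smooth, so proximal steps can be $1/\mu$ times longer. See Appendix A.2.

## 5 Lower Bounds on D-ONO

**Theorem 5.1.** *Fix any connected graph and any parameters in Assumptions 2.1–2.3. In all sufficiently large dimensions, for every algorithm and every agent $i$, some admissible instance has*
$$\mathbb E\mathcal R_i(T)\ge c\Psi_\Delta.$$
*In particular, $\mathcal R^*=\Theta(\Psi_D)$ on wide graphs.*

*Proof sketch.* A static function stores $N$ hard chains, each behind a hidden gate. In phase $p$, the drifting agents add a small tilt. At any point where gate $p$ is not fully open, the tilt makes the gradient large. Where the gate is fully open, it overrides all earlier gates, and the algorithm faces an unsolved chain.

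The drift supplies only the height of the chain. The curvature comes from the static function, which is $1/\mu$ times larger when a fraction $\mu$ of the agents drifts. See Appendices B.1–B.4.

**Corollary 5.2 (A few drifting agents).** *Let $Q=\infty$. Suppose $\mu n$ agents have budget $V$ and the others have budget $0$. On wide graphs,*
$$\mathcal R^*=\Theta\Big(\min\{LMT,\Gamma_D(M)\}+\min\{\Gamma_D(\mu V),\ \mu^2LMT\}\Big).$$

**Corollary 5.3 (Gradient variation).** *Let every $V_j=\infty$. On wide graphs,*
$$\mathcal R^*=\Theta\Big(\min\Big\{LMT,\ \Gamma_D(M)+(DLMT)^{2/3}Q^{1/3}+(\sigma^2LM/n)^{2/5}T^{4/5}Q^{1/5}\Big\}\Big).$$

The next theorem shows that logarithmic dimension is both necessary and sufficient for the amplification.

**Theorem 5.4 (Dimension threshold).** *Consider the steady-drift setting.*

1. *If $d=o(\log T)$, then on every connected graph all limit points of $\mathcal R_d^*/T$ are $\Theta(\mu^2L\min\{D\nu,M\})$.*
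2. *There is a constant $C'$, depending on the fixed parameters, such that if $d\ge C'\log T$, all limit points lie between $c\mu L\min\{\Delta\nu,\mu M\}$ and $C\mu L\min\{D\nu,\mu M\}$.*

On wide graphs with $D\nu\le\mu M$, the two rates differ by a factor of order $1/\mu$.

Finally, we ask whether drift averages out across agents as gradient noise does. In the **independent-drift setting**, gradients are exact and the horizon consists of $N$ phases of $H=T/N$ rounds. In each phase, each agent holds one random loss satisfying Assumption 2.1. These $nN$ losses are independent, and each agent's mean loss is the same in every phase. The distributions are unknown and may otherwise vary between phases. Let $\mathcal R^{\rm ind}$ be the minimax expected regret in unrestricted dimension.

**Theorem 5.5 (Independent drift).** *On every connected graph,*
$$cLM\min\{\Delta N,\ T/n\}\le\mathcal R^{\rm ind}\le CLM\min\{DN,\ D+H+T/n\}.$$

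At any fixed point, the global gradient has variance $O(LM/n)$. Nevertheless, on wide graphs with $T\ge nDN$, the regret is $\Theta(LMDN)$, the same order as for coordinated changes.

## 6 Conclusion

In high dimension on wide graphs, the maximum over agents in the variation measure can be replaced by a truncated mean. Theorem 5.1 shows that the resulting bound is optimal for every profile of budgets. In dimension $o(\log T)$, with exact gradients and steady drift, a further improvement is possible.

**Future work.** On general graphs, Theorems 4.1 and 5.1 differ by a factor of up to $O(D/\Delta)$. Theorem 5.5 is not tight for all short phase lengths. The algorithm behind Theorem 4.2 needs time exponential in $d$ and unrestricted local computation.

## A Local Regret Analysis

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $\tilde f_1,\dots,\tilde f_T$ be $L$-smooth and bounded by $M$, with $\tilde V=\sum_t\|\tilde f_t-\tilde f_{t-1}\|_\infty$. Let $e_t$ be the norm of $\nabla f_t-\nabla\tilde f_t$ at the point played in round $t$, and put $U=\sum_t\mathbb Ee_t^2$. Then Algorithm 1 satisfies*
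$$\mathbb E\mathcal R_i(T)\le32BLM+136BL\tilde V+12U+\frac{2T\sigma^2}{nB}.$$

*Proof.* Let block $z$ start in round $t_z$, and put $F_z=\tilde f_{t_z}$. Let $v_z$ be the variation of $\tilde f$ between rounds $t_z$ and $\min\{t_{z+1},T\}$. By (1), every round $t$ in block $z$ satisfies
$$\|\nabla f_t(x_z)-\nabla F_z(x_z)\|^2\le2e_t^2+16Lv_z.\tag{2}$$
For every block except the last, it follows that
$$\mathbb E\|g_z-\nabla F_z(x_z)\|^2\le\frac{\sigma^2}{nB}+\frac2B\sum_{t\text{ in block }z}\mathbb Ee_t^2+16Lv_z.$$
Smoothness gives
$$\|\nabla F_z(x_z)\|^2\le2L\big(F_z(x_z)-F_z(x_{z+1})\big)+\|g_z-\nabla F_z(x_z)\|^2.$$
The function differences sum to at most $2M+\tilde V$. In the last block, (1) bounds the left side by $4LM$. Therefore
$$\sum_z\mathbb E\|\nabla F_z(x_z)\|^2\le8LM+18L\tilde V+\frac{2U}B+\frac{T\sigma^2}{2nB^2}.$$
By (2), the expected regret is at most $4B$ times this sum, plus $4U+64BL\tilde V$. ∎

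We apply the lemma to two sequences.

*Dropping agents.* Let $J=\{j:V_j>MN\}$ and $\tilde f_t=\frac1n\sum_{j\notin J}f_{j,t}$. Then $\tilde V\le S_N$ and $|J|/n\le S_N/(MN)$. By (1), $U\le4TLS_N^2/(MN^2)$.

*Freezing time.* Divide $[T]$ into at most $N$ intervals of length at most $\lceil T/N\rceil$. On each interval, let $\tilde f_t$ be its first global loss. Agent $j$ contributes at most $\min\{V_j,2MN\}/n$ to $\tilde V$, so $\tilde V\le2S_N$. Cauchy–Schwarz gives $U\le\lceil T/N\rceil^2Q\le4T^2Q/N^2$.

One of the two sequences has $\tilde V\le2S_N$ and $U\le4E_N$. Substituting $B$ proves the first claim. By (1), every algorithm has regret at most $4LMT$, which gives the second. ∎

### A.2 Proof of Theorem 4.2

The bound $C\mu^2LM$ follows from Theorem 4.1 with $N=1$. It remains to prove the bound $C\mu^2LD\nu$.

Write $f_t=F+h_t$, where $h_t=\frac1n\sum_{j\in J}f_{j,t}$. The functions $h_t$ are $\mu L$-smooth and bounded by $\mu M$, with total variation at most $\mu\nu T$. Fix $\eta>0$ and an integer $Z\ge1$. Let $\mathcal B$ be the ball of radius $R=2Z\sqrt{M/L}/\mu$ around the origin.

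**Step 1: Learning the static part.** The static agents query an $(\eta/L)$-net of $\mathcal B$ and share their answers. The net has at most $(1+2RL/\eta)^d=T^{o(1)}$ points, so this stage costs $o(T)$ regret.

All agents then select the same $L$-smooth function $\hat F$, bounded by $M$, whose gradient is within $\eta$ of $\nabla F$ on the net. For a measurable choice, take the first suitable member of a fixed countable family that is dense in this class for uniform convergence of gradients on $\mathcal B$. Then $\|\nabla\hat F-\nabla F\|\le3\eta$ on $\mathcal B$.

**Step 2: Tracking.** Use blocks of $B=2D+1$ rounds, and restart at the origin every $Z$ blocks. Block $z$ starts in round $t_z$. All agents play $x_z$, obtain $g_z=\nabla h_{t_z}(x_z)$ through the tree, and take the lexicographically first
$$x_{z+1}\in\arg\min_x\ \hat F(x)+\langle g_z,x\rangle+\mu L\|x-x_z\|^2.$$
Optimality gives
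$$\nabla\hat F(x_{z+1})+g_z+2\mu L(x_{z+1}-x_z)=0.\tag{3}$$
By (1), each step has length at most $2\sqrt{M/L}/\mu$. All plays therefore lie in $\mathcal B$.

Comparing the minimizer with $x=x_z$ and using smoothness, the step lowers $\hat F+h_{t_z}$ by at least $\frac{\mu L}2\|x_{z+1}-x_z\|^2$. Let $v$ be the variation of $h$ between two restarts. Telescoping over that period gives
$$\mu L\sum_z\|x_{z+1}-x_z\|^2\le8M+2v.$$
For $t$ in block $z+1$, equations (1) and (3) give
$$\|\nabla f_t(x_{z+1})\|^2\le27\eta^2+24\mu L\|h_t-h_{t_z}\|_\infty+27\mu^2L^2\|x_{z+1}-x_z\|^2.$$
The first block after a restart costs at most $4BLM$. Each period thus costs $O(BLM+B\mu Lv+BZ\eta^2)$. Summing over periods,
$$\limsup_{T\to\infty}\mathcal R_d^*/T\le C\big(LM/Z+D\mu^2L\nu+\eta^2\big).$$
Let $Z\to\infty$ and $\eta\to0$. ∎

## B Lower Bounds of D-ONO

### B.1 A Landscape of Gated Chains

**Keys.** Put $\Lambda=5000$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\psi'\le2$.

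A *key* is a uniformly random vector $\phi\in[0,2\pi)^q$. It defines four functions of $z\in\mathbb R^q$:
$$r=\frac\Lambda q\sum_{s=1}^q\sin(\sqrt q\,z_s+\phi_s),\qquad m=\frac1q\sum_{s=1}^q\cos^2(\sqrt q\,z_s+\phi_s),$$
$$b=\psi(4-8m),\qquad a=1-(1-\psi(|r|))(1-b).$$
Direct differentiation gives
$$\|\nabla r\|=\Lambda\sqrt m,\quad\|\nabla^2r\|\le\Lambda,\quad\|\nabla m\|\le1,\quad\|\nabla^2m\|\le2,\quad\|\nabla b\|\le16.$$
All four functions thus have values, gradients and Hessians bounded independently of $q$. Moreover, $b<1$ implies $m>1/4$, and $a<1$ implies both $|r|<2$ and $m>1/4$.

The key is *dormant* at $z$ if $|r|<1$ and $m>3/8$. In that case $a$, $b$ and $\psi(\pm r)$ vanish near $z$. For each fixed $z$, of any norm, Hoeffding's inequality gives
$$\Pr(\phi\text{ is not dormant at }z)\le3e^{-q/(2\Lambda^2)}.\tag{4}$$

**Chains and gates.** Write $x=(u,y_1,\dots,y_K)\in(\mathbb R^q)^{K+1}$. For each $p\in[N]$, draw independent keys $\phi_{p,0},\dots,\phi_{p,K}$. The *gate key* $\phi_{p,0}$ is evaluated at $u/K$. For $k\ge1$, the *link key* $\phi_{p,k}$ is evaluated at $y_k$. Subscripts on $r,m,a,b$ identify the key. Define
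$$\ell_{p,k}=a_{p,k-1}\sin(r_{p,k}/2)+\psi(r_{p,k})-\psi(-r_{p,k}),\qquad \mathcal C_p=\sum_{k=1}^K\ell_{p,k},$$
where the factor $a_{p,k-1}$ is replaced by $1$ when $k=1$. We have $|\ell_{p,k}|\le2$. For $k\ge2$, the link $\ell_{p,k}$ vanishes near any point where both of its keys are dormant.

Put $\beta_1=1$, and $\beta_p=b_{p,0}$ for $p\ge2$. The static landscape is
$$F=\sum_{p=1}^Nw_p\mathcal C_p,\qquad w_p=\beta_p\prod_{l>p}(1-\beta_l).$$
The weights are nonnegative and sum to one. Write $F=F^0+F^1$, where $F^e$ retains the links with $k\equiv e\pmod2$.

**Tilts.** Take coefficients $\gamma_{j,p,s}$ such that $|\frac1n\sum_j\gamma_{j,p,s}|=1$ for all $p,s$. Define
$$h_{j,p}(u)=\frac{\Lambda K}q\sum_{s=1}^q\gamma_{j,p,s}\sin(\sqrt q\,u_s/K+\phi_{p,0,s}),\qquad h_p=\frac1n\sum_jh_{j,p}.$$
Let $\bar\gamma_{j,p}=\frac1q\sum_s|\gamma_{j,p,s}|$, and let $\gamma_*\ge1$ bound every $|\gamma_{j,p,s}|$. Then
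$$\|h_{j,p}\|_\infty\le\Lambda K\bar\gamma_{j,p},\qquad\|\nabla^2h_{j,p}\|\le\Lambda\gamma_*/K,\qquad\|\nabla h_p\|=\Lambda\sqrt{m_{p,0}}.\tag{5}$$

Let $\mathcal E$ be the event that, for all $p\ne l$,
$$\frac1q\sum_s\cos\big(2\phi_{p,0,s}-2\phi_{l,0,s}\big)\le\frac1{32}.$$
Hoeffding's inequality gives $\Pr(\mathcal E^c)\le N^2e^{-q/2048}$.

**Lemma B.1.** *There is an absolute constant $\kappa$ such that the following hold on $\mathcal E$.*

1. *Everywhere, $|F^e|\le2K$, $\|\nabla^2F^e\|\le\kappa$ and $\|\nabla(w_p\ell_{p,k})\|\le\kappa$.*
2. *Suppose $\phi_{p,K}$ and all gate keys $\phi_{l,0}$ with $l>p$ are dormant at $x$. Then $\|\nabla(F+h_p)(x)\|\ge1$. If $N=1$, also $\|\nabla F(x)\|\ge1$.*

*Proof.* We first show that few gates are active at any point, by the argument of the Johnson bound in coding theory. Define unit vectors
$$v_p=q^{-1/2}(\cos2\phi_{p,0,s},\ \sin2\phi_{p,0,s})_{s\le q}\in\mathbb R^{2q}.$$
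By the double-angle formula, $2m_{p,0}-1=\langle v_p,\omega\rangle$ for a unit vector $\omega$ depending only on $u$. Suppose $k$ gate keys have $m_{p,0}\le3/8$. Summing their vectors gives
$$k^2/16\le\Big\|\sum v_p\Big\|^2\le k+k^2/32,$$
so $k\le32$. All other $\beta_p$ with $p\ge2$ vanish near $u$.

*Part 1.* Locally, at most 33 weights are nonzero, and each is a product of at most 33 factors. Their gradients are $O(1/K)$ and their Hessians are $O(1/K^2)$. Links of the same parity in one chain involve disjoint variables. Their sum therefore has absolute value at most $2K$, gradient $O(\sqrt K)$ and Hessian $O(1)$. The product rule gives the derivative bounds. The value bound holds because the weights sum to one.

*Part 2.* As a function of $\beta_2,\dots,\beta_N\in[0,1]$, $F$ is affine in each variable and lies in $[-2K,2K]$. Hence $|\partial F/\partial\beta_l|\le4K$, and
$$\|\nabla_uF\|\le32\cdot4K\cdot16/K=2048.$$
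If $\beta_p<1$, then $m_{p,0}>1/4$. By (5), $\|\nabla h_p\|\ge2500$, and the claim follows.

If $\beta_p=1$, then $w_p=1$, and the gradient in the $y$ variables equals $\nabla\mathcal C_p$. Let $k\ge1$ be the first index with $a_{p,k}<1$, which exists because $a_{p,K}=0$. Drop the subscripts $p,k$. Put $\theta=\sin(r_{p,k+1}/2)$, or $\theta=0$ if $k=K$. Then
$$\nabla_{y_k}\mathcal C_p=\Big[\tfrac12\cos(r/2)+\psi'(|r|)\big(1+\theta\operatorname{sgn}(r)(1-b)\big)\Big]\nabla r+\theta\,(1-\psi(|r|))\nabla b.$$
Since $|r|<2$, the bracket is at least $1/4$. Since $m>1/4$, we have $\|\nabla r\|\ge\Lambda/2$. The norm is therefore at least $\Lambda/8-16\ge1$. This case does not use the tilt, so it also proves the statement for $N=1$. ∎

### B.2 Losses, Oracles and Hidden Keys

Choose sets $I_0,I_1$ attaining $\Delta$. Take $N$ phases of $H$ rounds, with $NH\le T$, and numbers $\alpha_t\in[0,1]$. In round $t$ of phase $p$, agent $j$ holds
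$$\hat f_{j,t}=\sum_{e=0}^1\frac{n\,\mathbf 1[j\in I_e]}{|I_e|}F^e+\alpha_th_{j,p}.\tag{6}$$
The global loss is $F+\alpha_th_p$. After round $NH$, set $\alpha_t=0$ and use exact gradients.

During the phases we use either the exact oracle or the following **coin oracle**, with parameter $\zeta\in(0,1]$. In phase $p$, the *frontier* of $x$ is the least $k\in[K+1]$ such that $\phi_{p,k},\dots,\phi_{p,K}$ are all dormant at $x$. Links of $\mathcal C_p$ beyond the frontier vanish near $x$.

The oracle draws a fresh coin $\xi\sim\operatorname{Bernoulli}(\zeta)$ and multiplies the frontier link, if there is one, by $\xi/\zeta$. It returns the gradient of the resulting version of (6), with the frontier held fixed. This answer is unbiased. On $\mathcal E$, its variance is at most $16\kappa^2(1/\zeta-1)$.

**Lemma B.2.** *Let $q\ge C\log(2nTK)$. Assume either*

- *(a) the oracle is exact and $K\ge1+H/\Delta$, or*
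- *(b) the coin oracle is used and $K\ge4nH\zeta$.*

*Fix any algorithm and any phase $p$. With probability at least $1/2$, the event $\mathcal E$ holds and the hypothesis of Lemma B.1(2) holds at every point played in phase $p$.*

*Proof.* Condition on the seed and all coins. We run the algorithm with a censored oracle and then compare this run with the true one.

**Step 1: Censoring.** In each phase $p$, the censored oracle sets $\beta_l=0$ for all $l>p$. Its answers then involve no keys of later phases. It also truncates $\mathcal C_p$, as follows. Let $\tau\in[H]$ be the round number within the phase.

*Case (a).* Put $\tau_k=1+(k-1)\Delta$, and delete link $k$ while $\tau<\tau_k$. The key $\phi_{p,k}$ can first enter an answer through link $k$, at $I_{k\bmod2}$, in round $\tau_k$. It enters through link $k+1$ no earlier than round $\tau_{k+1}$.

The function $\operatorname{del}$ satisfies the triangle inequality, so indirect influence travels no faster than Definition 2.4 allows. Hence the following plays and queries do not depend on $\phi_{p,k}$:

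- those of any agent in rounds $\tau\le\tau_k$;
- those of agents in $I_{(k+1)\bmod2}$ in rounds $\tau<\tau_{k+1}$.

Call the key *unseen* at these points. Whenever a link is deleted from an agent's answer, both of its keys are unseen at that agent's query. Since $H\le\tau_K$, the key $\phi_{p,K}$ is unseen throughout the phase.

*Case (b).* Let $k_\tau$ count the successful coins of all agents in this phase before round $\tau$. Compute the frontier as though all link keys with index above $k_\tau$ were dormant. Delete the links beyond this frontier, and multiply the frontier link by $\xi/\zeta$.

Among the link keys of phase $p$, the answer uses only those with index at most $k_\tau$ if its coin fails, and at most $k_\tau+1$ if it succeeds. Thus the points in round $\tau$ do not depend on $\phi_{p,k}$ for $k>k_\tau$. Call these keys unseen there.

In both cases, also call all keys of later phases unseen.

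**Step 2: Coupling.** Given the seed and coins, the list of pairs consisting of a point and a key unseen there is fixed. Each such point is a function of the other keys. There are at most $2nTN(K+1)$ pairs. By (4), except with probability
$$6nTN(K+1)e^{-q/(2\Lambda^2)}+N^2e^{-q/2048}\le1/4,$$
the event $\mathcal E$ holds and every unseen key is dormant at its point.

On this event, all deleted terms vanish near the queries, and in case (b) the two frontiers agree. Each censored answer therefore equals the true answer. By induction on the round, the two runs coincide. This proves case (a).

In case (b), now average over the coins. By Markov's inequality, phase $p$ has at least $K$ successes with probability at most $nH\zeta/K\le1/4$. Otherwise $\phi_{p,K}$ is unseen throughout the phase. ∎

### B.3 Scaling

**Proposition B.3.** *There is an absolute constant $c_1>0$ with the following property. Let $0<A\le M$, suppose $A\bar\gamma_{j,p}\le M$ for all $j,p$, and let*
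$$0<\epsilon^2\le c_1\min\Big\{\frac{LA}{\gamma_*},\ \max\Big\{\frac{LA\Delta}H,\ \sigma\sqrt{\frac{LA}{nH}}\Big\}\Big\}.\tag{7}$$
*For some $K=O(LA/\epsilon^2)$ and any $q\ge C\log(2nTK)$, a rescaling of (6), with one of the two oracles, has these properties.*

1. *On $\mathcal E$, Assumptions 2.1 and 2.2 hold.*
2. *The tilt of agent $j$ is bounded by $A\bar\gamma_{j,p}/2$. The global tilt has gradient norm at most $\Lambda\epsilon$.*
3. *For every algorithm and agent, $\mathbb E[\mathbf 1_{\mathcal E}\mathcal R_i(T)]\ge\frac{\epsilon^2}2\,\#\{t\le NH:\alpha_t=1\}$. If $N=1$ and $\alpha\equiv0$, the lower bound is $\epsilon^2H/2$.*

*Proof.* Put $c_0=1/(32\kappa\Lambda)$ and
$$\lambda=16\kappa\epsilon/L,\qquad K=\lfloor c_0LA/\epsilon^2\rfloor,\qquad f_{j,t}(x)=\lambda\epsilon\,\hat f_{j,t}(x/\lambda).$$
The rescaling multiplies gradients by $\epsilon$ and Hessians by $L/(16\kappa)$. For small $c_1$, (7) gives
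$$K\ge\frac{c_0LA}{2\epsilon^2}\ge\frac{c_0\gamma_*}{2c_1}.$$

By Lemma B.1, the static part of each loss is $L/2$-smooth and bounded by $16K\lambda\epsilon\le8A/\Lambda\le M/2$. By (5), each tilt is bounded by $A\bar\gamma_{j,p}/2\le M/2$. For small $c_1$, each tilt is also $L/2$-smooth. This proves Assumption 2.1 and part 2.

If the first term attains the maximum in (7), use exact gradients. Then $K\ge\frac{c_0}{2c_1}\max\{1,H/\Delta\}\ge1+H/\Delta$.

Otherwise, use the coin oracle with $\zeta=\min\{1,16\kappa^2\epsilon^2/\sigma^2\}$. Its rescaled variance is at most $\sigma^2$. For small $c_1$,
$$4nH\zeta\le64\kappa^2c_1^2LA/\epsilon^2\le K.$$

Lemma B.2 applies in either case. Together with Lemma B.1(2), it gives part 3. ∎

By averaging, some realization of the keys in $\mathcal E$ attains the bound in part 3. The construction has dimension $(K+1)q$, and further coordinates can be ignored.

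### B.4 Proof of Theorem 5.1 and Its Corollaries

Write $\Gamma=\Gamma_\Delta$.

**Step 1: The static cost.** Take $N=1$, $H=T$, $A=M$, $\gamma\equiv1$ and $\alpha\equiv0$. These losses use no variation. Proposition B.3 gives the lower bound
$$c\min\{LMT,\Gamma(M)\}.\tag{8}$$

**Step 2: The cost of $N$ phases.** Fix $N\in[T]$ with $S_N>0$ and $E_N>0$. Set
$$H=\lfloor T/N\rfloor,\qquad A=\frac{S_N}N,\qquad\gamma_{j,p,s}=\frac{\min\{V_j,MN\}}{S_N},\qquad\gamma_*=\frac MA.$$
Then $A\le M$ and $A\bar\gamma_{j,p}=\min\{V_j/N,M\}$. In round $\tau$ of each phase, take
$$\alpha=\min\{1,\ 4\tau/H,\ 4(H+1-\tau)/H\}.$$
This equals $1$ in at least $NH/2\ge T/4$ rounds altogether. Choose
$$\epsilon^2=c_2\min\{\Gamma(S_N),E_N\}/T,$$
where $c_2$ is a small absolute constant. Condition (7) holds because
$$\frac{E_N}T\le\frac{LA^2}M=\frac{LA}{\gamma_*},\qquad\frac{\Gamma(S_N)}T\le\frac{LA\Delta}H+\sigma\sqrt{\frac{LA}{nH}}.$$

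We check Assumption 2.3. Each tilt is switched on once and off once. The variation of agent $j$ is therefore at most $\sum_pA\bar\gamma_{j,p}\le V_j$.

The global gradient changes by at most $8\Lambda\epsilon/H$ per round, including at phase boundaries. Since $H\ge T/(2N)$ and $\epsilon^2\le c_2TQ/N^2$, its squared variation is at most
$$256\Lambda^2\epsilon^2N^2/T\le256\Lambda^2c_2Q\le Q.$$
Proposition B.3 now gives the lower bound
$$c\min\{\Gamma(S_N),E_N\}.\tag{9}$$
This bound is trivial when $S_N=0$ or $E_N=0$.

**Step 3: Matching the upper bound.** Let $N_*$ be the least $N\in[T]$ with $E_N\le\Gamma(M+S_N)$. It exists because $S_T\le MT$ gives $E_T\le LS_T$. Thus
$$\Psi_\Delta\le\min\{LMT,\ 2\Gamma(M+S_{N_*})\}.$$
The function $\Gamma$ is increasing and subadditive. If $N_*=1$, then $S_1\le M$, and (8) suffices.

Otherwise, put $N=N_*-1$. Then $E_N>\Gamma(S_N)$ and $S_{N_*}\le2S_N$. Therefore
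$$\Psi_\Delta\le2\min\{LMT,\Gamma(M)\}+4\min\{\Gamma(S_N),E_N\}.$$
One of (8) and (9) gives the theorem. The statement for wide graphs follows from $\Psi_D\le(D/\Delta)\Psi_\Delta$. ∎

*Proof of Corollary 5.2.* Here $S_N=\mu\min\{V,MN\}$. For every $N$, either $E_N=\mu^2LMT$ or $S_N=\mu V$. This gives the lower estimate of $\Psi_D$. The choices $N=1$ and $N=T$ give the upper estimate, using $E_1\le\mu^2LMT$ and $E_T\le LS_T$. ∎

*Proof of Corollary 5.3.* Here $S_N=MN$. Up to constants and the cap $LMT$, we minimize
$$DLM\,N+\sigma\sqrt{LMT/n}\,\sqrt N+T^2Q/N^2$$
over integers $N\ge1$. Values $N>T$ exceed the cap. For positive $a,b$ and nonnegative $e$, the minimum of $aN+b\sqrt N+e/N^2$ has order $a+b+a^{2/3}e^{1/3}+b^{4/5}e^{1/5}$. This order is attained at $N=\max\{1,\lceil\min\{(e/a)^{1/3},(e/b)^{2/5}\}\rceil\}$. The case $b=0$ is the same with the terms involving $b$ omitted. ∎

### B.5 Proof of Theorem 5.4

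**Low dimension.** The upper bound is Theorem 4.2. For the lower bound, put $H=\lceil D/2\rceil$. One endpoint $i$ of a diametral path has $\operatorname{del}(i,j)\ge H$ for at least half of the agents $j\in J$.

In each phase of $H$ rounds, give these agents the common loss
$$A\sin\big(x_1\sqrt{L/A}+\phi\big),\qquad A=\min\{M,\nu H/2\},$$
with a fresh uniform $\phi\in[0,2\pi)$. All other losses are zero. Each agent's variation is at most $2AT/H\le\nu T$.

The plays of agent $i$ during a phase are independent of that phase's $\phi$. Each round therefore costs at least $\mu^2LA/8$ in expectation.

**High dimension.** The upper bound is Theorem 4.1 with $N=1$ or $N=T$. For the lower bound, use (9) with $N=\lceil\nu T/M\rceil$. For $T\ge M/\nu$,
$$S_N=\mu\nu T,\qquad E_N\ge\mu^2LMT/4.$$
This gives the stated rate. The chain length is $K=O(M/\min\{\Delta\nu,\mu M\})$, which is bounded independently of $T$. The dimension $(K+1)q$ is therefore at most $C'\log T$. ∎

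### B.6 Proof of Theorem 5.5

**Lower bound.** Take $q$ divisible by $n$, and divide $[q]$ into $n$ equal groups. Draw independent uniform signs $\chi_{j,p}$. Set $\gamma_{j,p,s}=n\chi_{j,p}$ when $s$ is in group $j$, and zero otherwise. Then $\bar\gamma_{j,p}=1$ and $\gamma_*=n$.

For each value of the signs, apply Proposition B.3 with $A=M$, $\alpha\equiv1$ and $\epsilon^2=c_1LM\min\{1/n,\Delta/H\}$. Average over the signs, and then fix keys in $\mathcal E$ for which the expected regret is at least $T\epsilon^2/2$.

For fixed keys, the $nN$ losses are independent. Each agent's mean loss is its static part, so the instance belongs to the independent-drift setting.

**Upper bound.** Apply Lemma A.1 conditionally on the losses. The choice $\tilde f_t=f_t$ and $B=2D$ has $\tilde V\le2MN$ and $U=0$. It gives $O(LMDN)$.

Alternatively, take $\tilde f_t=\mathbb Ef_t$, which is static, and $B=2D+H$. Then $x_z$ depends only on phases that ended before block $z$ began. By independence and (1), $\mathbb Ee_t^2\le4LM/n$. This gives $O(LM(D+H+T/n))$. ∎
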